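\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem*{notations}{Notations}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\lD}{\underline{\Delta}}
\newcommand{\uD}{\overline{\Delta}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{arg\,max}

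\title{Instance-Optimal Generalized Linear Bandits\\ with Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under local differential privacy (LDP), generalized linear contextual bandits have regret of order $\sqrt T/\eps$ in the worst case, and they keep their fast non-private rates under margin and diversity conditions. We determine the regret on every instance. For each context distribution, parameter, horizon $T$ and privacy level $\eps\le1$, one explicit modulus gives the local minimax regret, up to factors polynomial in the dimension and logarithmic in $T$. It is attained by a polynomial-time algorithm that explores in bursts. Evaluating the modulus shows that the known fast rates are optimal in $\eps$, and that without diversity privacy changes the power of $T$. With two well-separated arms, the minimax regret is $\Omega(T^{1/3})$ for every bounded covariate density on the $m$-dimensional ball, and it is $\tilde\Theta(T^{(m+3)/(3m+5)})$ for the uniform one. The loss also occurs on average. With uniform covariates and $K>m\ge2$ random arms, the Bayes regret is polylogarithmic without privacy and $\tilde\Theta(T^{(m-1)/(3m-2)})$ with it.
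\end{abstract}

\section{Introduction}

A contextual bandit algorithm personalizes a decision, such as a dose or a price, using the features of the person concerned. The features, the decision and the outcome are often sensitive. Under \emph{local differential privacy} (LDP), each user randomizes her data before it leaves her device, so the server running the algorithm need not be trusted.

We study generalized linear bandits with i.i.d.\ contexts in this model. Zheng et al.\ \cite{zheng} obtained regret $\tilde O(T^{3/4})$. Han, Liang, Wang and Zhang \cite{han} then showed that privacy need not change the dependence on $T$. Under a diversity condition and a margin condition with exponent $\beta\le1$, their regret is $\tilde O(T^{(1-\beta)/2}/\eps^{1+\beta})$. They asked whether this dependence on $\eps$ is optimal when each arm has its own parameter. Later work removed diversity from the worst-case bound \cite{li}, reaching $\tilde O(d^{3/2}\sqrt T/\eps)$ in exponential time \cite{cr} and $\tilde O(d^{5/2}\sqrt T/\eps)$ in polynomial time \cite{clrs}. To our knowledge, all faster LDP rates for these models assume diversity. So the question behind \cite{han} has remained open: on which problems does local privacy preserve the non-private rate, and what is the rate on the others?

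The question matters most in the multi-parameter setting. There, diversity requires each arm to be either optimal for a constant fraction of users or clearly inferior for all of them \cite{gz,bb,han}. This excludes a treatment that is best for a small group. We show that such arms can govern the private regret.

\begin{table}[!htbp]
\centering
\begin{tabular}{llll}
\toprule
Result & Instances & Without privacy & With $\eps$-LDP\\
\midrule
Theorem~\ref{thm:margin} & Margin, explorable, diverse & $(1-\beta)_+/2$ & $(1-\beta)_+/2$\\
Theorem~\ref{thm:margin} & Margin, explorable & $1/(2+\beta)$ & $\min\{1/2,\,2/(3+\beta)\}$\\
Theorem~\ref{thm:margin} & Margin only & $1/(2+\beta)$ & $1/2$\\
Theorem~\ref{thm:two} & Two arms, uniform covariates & $2/(m+5)$ & $(m+3)/(3m+5)$\\
Theorem~\ref{thm:bayes} & $K\ge3$ random arms (Bayes) & $0$ & $(2j+1-m)_+/(3j+1)$\\
\bottomrule
\end{tabular}
\caption{Regret exponents derived from the main theorems. An entry $e$ in the last column means regret $\tilde\Theta(\eps^{-2}(\eps^2T)^e)$. The third column gives upper bounds for the linear link (Appendix~\ref{app:np}). The covariate dimension is $m$, and $j=\min\{K-2,m-1\}$.}
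\label{tab}
\end{table}

\textbf{Contributions.}

1. We characterize the regret at each instance by the quantity
\[
\M_\eps=\sup_{v}\ \inf_{\pi}\ \frac{\Delta(\pi)+J(v)}{1/T+\eps^2\,(\E_\pi|x_a^Tv|)^2}.
\]
Here $\Delta(\pi)$ is the per-round cost of a policy $\pi$, and $J(v)$ is the per-round cost of not knowing whether the parameter is $\theta+v$ or $\theta-v$. The upper and lower bounds (Theorems~\ref{thm:upper} and~\ref{thm:lower}) assume nothing about the context distribution beyond boundedness.

2. We give an algorithm that attains $\M_\eps$. It needs either an upper bound on $\M_\eps$ or the context distribution. We show that no algorithm attains $\M_\eps$ on all instances with neither.

3. We compute the rates in Table~\ref{tab}. The first row answers the question of \cite{han} about $\eps$. In the other rows privacy changes the exponent, apart from the case $\beta=0$ and the case $m\ge2K-3$ of the last row. We also show that $\M_\eps$ is bounded in $T$ exactly when weak forms of the margin and diversity conditions hold (Theorem~\ref{thm:iff}).

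Several ingredients have precedents. Measuring difficulty by the hardest one-dimensional subproblem is classical in estimation \cite{dl}. That private estimation is governed by $L^1$ rather than $L^2$ distances is due to \cite{dr,rs}. Ratios of regret to information underlie \cite{rvr} and the decision-estimation coefficient \cite{fkqr}. Chen and Rakhlin \cite{cr} developed a private version of that coefficient for model classes. Our messages use the normalized features of the information-weighted regression of \cite{clrs}, and we count updates by a determinant as in \cite{aps}. Asymptotic instance optimality without privacy is studied in \cite{hls}. Margin-dependent private rates are known for federated bandits under diversity \cite{huang} and for nonparametric bandits \cite{ma}.

\section{Preliminaries}

\begin{notations}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|y\|_A=(y^TAy)^{1/2}$, $B^d$ for the unit ball of $\R^d$, and $u_+=\max\{u,0\}$. The letters $c,C$ denote positive constants that never depend on $T$ or $\eps$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(4KdT)$. Throughout, $0<\eps\le1$ and $N=\eps^2T$.
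\end{notations}

\subsection{Local Differential Privacy}

\begin{definition}
A randomized map $Q$ is $\eps$-LDP if $\Pp(Q(y)\in E)\le e^\eps\,\Pp(Q(y')\in E)$ for all inputs $y,y'$ and all events $E$.
\end{definition}

We use two results of Duchi, Jordan and Wainwright.

\begin{lemma}[Ball mechanism \cite{djw}]\label{lem:ball}
For every $D$ there is an $\eps$-LDP map $\Psi$ on $B^D$ with $\E\Psi(y)=y$. Its output lies on a fixed centered sphere of radius at most $C\sqrt D/\eps$, and its law is a mixture of uniform laws on hemispheres.
\end{lemma}

The output has density at most $2$ with respect to the uniform law on the sphere. Hence $u^T\Psi(y)$ is sub-gaussian with parameter $C/\eps$ for every unit vector $u$, where $C$ is absolute.

\begin{lemma}[Contraction {\cite[Theorem 1]{djw}}]\label{lem:kl}
If $Q$ is $\eps$-LDP, then for any input laws $P_1,P_2$,
\[
\mathrm{KL}(QP_1\|QP_2)\le4(e^\eps-1)^2\,\mathrm{TV}(P_1,P_2)^2\le12\eps^2\,\mathrm{TV}(P_1,P_2)^2 .
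\]
\end{lemma}

\subsection{Local Differential Privacy in Bandit}

A context is a tuple $X=(x_1,\dots,x_K)$ of vectors in $B^d$, and a policy maps contexts to distributions over arms. In round $t$ the server chooses a policy $\pi_t$ and an $\eps$-LDP map $Q_t$, using past messages and its own randomness. A new user draws $X_t\sim P$ and pulls $a_t\sim\pi_t(X_t)$. She receives a reward $r_t\in[-1,1]$ with mean $\mu(x_{t,a_t}^T\theta)$, whose law depends only on $(X_t,a_t)$. The server sees only $Q_t(X_t,a_t,r_t)$. An \emph{instance} is a pair $(P,\theta)$ with $\theta\in B^d$, and
\[
\Reg(T;P,\theta)=\E\sum_{t=1}^T\Big[\max_a\mu(x_{t,a}^T\theta)-\mu(x_{t,a_t}^T\theta)\Big].
\]
Our upper bounds hold for all such reward laws. Our lower bounds use rewards in $\{-1,1\}$.

\begin{assumption}
The link $\mu:[-1,1]\to[-1,1]$ is known and continuously differentiable, with $0<\zeta\le\mu'\le1$.
\end{assumption}

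This assumption is in force throughout. Fix an instance. Let $a^*$ be the first optimal arm at $X$, let $x_*=x_{a^*}$, and let $\pi^*$ be the policy that pulls $a^*$. Define
\begin{gather*}
\Delta_a=(x_*-x_a)^T\theta,\qquad \Delta(\pi)=\E_\pi\Delta_a,\qquad \|v\|_\pi=\E_\pi|x_a^Tv|,\\
F(\theta')=\E\max_ax_a^T\theta',\qquad J(v)=\tfrac12F(\theta+v)+\tfrac12F(\theta-v)-F(\theta),
\end{gather*}
where $\E_\pi$ averages over $X\sim P$ and $a\sim\pi(X)$. The per-round regret of $\pi$ lies between $\zeta\Delta(\pi)$ and $\Delta(\pi)$.

\begin{definition}[Private modulus]
\[
\V_\eps(v)=\inf_\pi\frac{\Delta(\pi)+J(v)}{1/T+\eps^2\|v\|_\pi^2},\qquad
\M_\eps(P,\theta)=\sup_{\|v\|\le24\sqrt d}\V_\eps(v).
\]
\end{definition}

The numerator is the average gap of $\pi$ under the two parameters $\theta\pm v$. The reciprocal of the denominator is, up to constants, the time $\pi$ needs to tell them apart privately, capped at $T$. The radius $24\sqrt d$ is the one our upper bound uses.

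\section{Single-Parameter Setting}\label{sec:single}

The information $\eps^2\|v\|_\pi^2$ is quadratic in the fraction of users who explore, while the cost is linear in it. Exploration should therefore be concentrated in time. Algorithm~\ref{alg} uses a large bonus just after each update and lowers it until the next one.

The server keeps an estimate $\hat\theta$ and a matrix $A\succeq I_d$. Define the width $\omega(x)=\|x\|_{A^{-1}}$ and the gap estimates
\[
\lD_a=\max_b\{(x_b-x_a)^T\hat\theta-2\omega(x_b-x_a)\},\qquad
\uD_a=\max_b\{(x_b-x_a)^T\hat\theta+2\omega(x_b-x_a)\}.
\]
The \emph{ambiguity} is $U=\E\,U(X)$, where $U(X)=\max_a(\uD_a-2\lD_a)$. Given a budget $R>0$ and a sufficiently large absolute constant $C_0\ge1$, set
\begin{equation}\label{eq:par}
S=\Big\lceil\frac{4d\log(4T)}{\zeta}\Big\rceil,\quad \tau=\frac1{4S},\quad
\bar\eps=\frac{\tau\eps}{C_0\sqrt{d+\log T}},\quad \eta_n=\bar\eps\sqrt n,\quad s_n=\frac{R\bar\eps}{\sqrt n}.
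\end{equation}

\begin{algorithm}[!htbp]
\KwIn{Horizon $T$; privacy level $\eps$; budget $R$.}
\textbf{Initialization:} $\hat\theta=0$, $A=I_d$, $n=1$.\\
\While{rounds remain}{
\textbf{User side} (a \emph{trial}, run by each of the next $n$ users):\\
\quad Receive $(\hat\theta,A,s_n)$. Pull $a=\argmax_b\{s_n\omega(x_b)-\lD_b\}$ and observe $r$.\\
\quad With $z=A^{-1/2}x_a$ and $0/0=0$, form $y=\big(\frac{z}{\|z\|}(r-\mu(x_a^T\hat\theta)),\ \frac{zz^T}{\|z\|}\big)\in\R^{d+d^2}$.\\
\quad Send $3\Psi(y/3)$.\\
\textbf{Server side:}\\
\quad Average the messages to obtain $(\hat g,\hat H)$, and symmetrize $\hat H$.\\
\quad Let $B$ be the positive semidefinite part of $\eta_n\hat H+\tau I_d$.\\
\eIf{$\tr B<1/2$}{$n\leftarrow4n$.}{
$\tilde\theta\leftarrow\hat\theta+\eta_nA^{-1/2}\hat g$, and then $A\leftarrow A^{1/2}(I_d+\zeta B)A^{1/2}$.\\
$\hat\theta\leftarrow$ the projection of $\tilde\theta$ onto $B^d$ in the norm $\|\cdot\|_A$, and $n\leftarrow1$.}
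}
\caption{LDP Contextual Bandit with Exploration Bursts}\label{alg}
\end{algorithm}

When $P$ is known, the server can compute $U$ and needs no budget. This \emph{self-tuning version} starts from $R=1/T$. Before each trial, as long as $nU>20R$, it doubles $R$ and resets $n$ to $1$.

\subsection{Privacy Guarantee}

\begin{proposition}\label{prop:priv}
Both versions of Algorithm~\ref{alg} are $\eps$-LDP.
\end{proposition}

Indeed, $A\succeq I_d$ always holds, so $\|z\|\le1$ and $\|y\|\le\sqrt5$. Each user chooses her arm locally and sends a single output of the mechanism in Lemma~\ref{lem:ball}.

\subsection{Regret Analysis}\label{sec:reg}

\begin{theorem}\label{thm:upper}
There are an absolute constant $C$ and a number $\Lambda=O(\zeta^{-2}d^3\log^4(4KdT))$, given in \eqref{eq:lam}, such that the following hold on every instance.
\begin{enumerate}
\item[(a)] If $R\ge\Lambda\,\M_\eps(P,\theta)$, then Algorithm~\ref{alg}, which does not use $P$, satisfies
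\[
\Reg(T;P,\theta)\le C\zeta^{-1}d\log^2(4T)\,R+2/T .
\]
\item[(b)] The self-tuning version satisfies
\[
\Reg(T;P,\theta)\le C\zeta^{-1}d\log^2(4T)\,\big(\Lambda\,\M_\eps(P,\theta)+1/T\big).
\]
\item[(c)] For any $R>0$, Algorithm~\ref{alg} has regret $\tilde O(\zeta^{-1}dR+\zeta^{-3/2}d^2\sqrt T/\eps)$.
\end{enumerate}
\end{theorem}

Part (c) says that a budget which is too small still gives the worst-case rate. The idea behind (a) and (b) is that a long wait for an update certifies that no cheap policy is informative. If the ambiguity were large at such a time, a random direction in the confidence ellipsoid would have a large value of $\V_\eps$.

The matching lower bound holds even for an algorithm that is told $P$ and two candidates for the parameter.

\begin{theorem}\label{thm:lower}
Fix $(P,\theta)$ and $v\in\R^d$. Let $\varrho=\max\{1,\|\theta+v\|,\|\theta-v\|\}$ and $\theta^\pm=(\theta\pm v)/\varrho$. Every $\eps$-LDP algorithm satisfies
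\[
\Reg(T;P,\theta^+)+\Reg(T;P,\theta^-)\ge\frac{\zeta}{24\varrho}\,\V_\eps(v).
\]
\end{theorem}

Define the \emph{local minimax regret} at $(P,\theta)$ as the supremum, over $\|v\|\le24\sqrt d$, of the minimax regret on the pair $\theta^\pm$. It is at least $\zeta\M_\eps/(1200\sqrt d)$. So one algorithm is within a factor $\tilde O(d^{9/2}/\zeta^4)$ of this benchmark at every $\theta$, apart from the $1/T$ term. Some power of $d$ is unavoidable, since $\M_\eps\le\sqrt T/\eps$ always (Lemma~\ref{lem:basic}) while the worst-case regret is $\Omega(d\sqrt T/\eps)$ \cite{cr}.

The factor $\varrho$ only keeps the pair inside $B^d$ and does not change optimal arms. At a fixed instance with $\M_\eps\to\infty$, the hard pair can be taken to converge to $\theta$; see the remark after Lemma~\ref{lem:basic}.

The side information in Theorem~\ref{thm:upper} cannot be dropped, because a rare context is invisible to the server.

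\begin{proposition}\label{prop:adapt}
Let $N\ge1$. For every $\eps$-LDP algorithm there is an instance with $d=K=2$ on which $\Reg(T;P,\theta)\ge cN^{1/9}\max\{\M_\eps(P,\theta),\eps^{-2}\}$, where $c$ depends only on $\zeta$.
\end{proposition}

Next we identify the instances whose modulus does not grow. On them Theorem~\ref{thm:upper} gives polylogarithmic regret.

\begin{theorem}\label{thm:iff}
Fix $(P,\theta)$ and $\eps$, and let $W$ be the smallest subspace containing $x_*$ almost surely. Then $\sup_T\M_\eps(P,\theta)<\infty$ if and only if there are $C,c>0$ such that
\begin{enumerate}
\item[(i)] $\E\max_a\{t\|x_a-x_*\|-\Delta_a\}\le Ct^2$ for all $t>0$, and
\item[(ii)] almost surely, $\Delta_a\ge c\,\dist(x_a,W)$ for every arm $a$.
\end{enumerate}
\end{theorem}

Condition (i) is a margin condition with $\beta=1$, weighted by the distance between features. Condition (ii) says that an arm which the optimal policy teaches nothing about must be clearly inferior. These are weak forms of the assumptions in \cite{han}, which are in this sense necessary. We now quantify what is lost without them.

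\begin{assumption}[Margin]\label{as:m}
$\Pp(\min_{a\ne a^*}\Delta_a\le h)\le\gamma h^\beta$ for all $h>0$.
\end{assumption}

\begin{assumption}[Explorability]\label{as:e}
The uniformly random policy $\pi_u$ satisfies $\|v\|_{\pi_u}\ge\lambda\|v\|$ for all $v$.
\end{assumption}

\begin{assumption}[Diversity]\label{as:d}
There is a subspace $W$ such that, almost surely, $x_a\in W$ whenever $\Delta_a\le\lambda$, and $\|v\|_{\pi^*}\ge\lambda\|v\|$ for all $v\in W$.
\end{assumption}

In the remaining theorems $N\ge1$, and constants may depend on $d$, $K$, $\zeta$ and the class of instances.

\begin{theorem}\label{thm:margin}
Fix $\beta\ge0$, $\gamma\ge12^\beta$ and a sufficiently small $\lambda>0$. The minimax $\eps$-LDP regret is $\tilde\Theta(\eps^{-2}N^e)$, where
\[
e=\begin{cases}(1-\beta)_+/2&\text{under Assumptions \ref{as:m}--\ref{as:d}},\\
\min\{1/2,\ 2/(3+\beta)\}&\text{under Assumptions \ref{as:m} and \ref{as:e}},\\
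1/2&\text{under Assumption \ref{as:m} alone.}\end{cases}
\]
The upper bounds hold for all fixed $d$ and $K$. The lower bounds hold already for multi-parameter instances with $K=2$ and $d=4$.
\end{theorem}

\section{Multi-parameter Setting}\label{sec:multi}

Now each user has one covariate vector $Y$ with $\|Y\|\le1$, and arm $a$ has mean $\mu(Y^T\theta_a)$. This is the special case $x_a=e_a\otimes Y$, $\theta=(\theta_1,\dots,\theta_K)$ of Section~\ref{sec:single}.

\subsection{Privacy Guarantee}

Proposition~\ref{prop:priv} applies unchanged. The mechanism acts on the whole vector $y$, so it also protects the identity of the pulled arm.

\subsection{Regret Analysis}\label{sec:multireg}

The multi-parameter diversity condition of \cite{han} implies Assumptions~\ref{as:e} and~\ref{as:d}, with $W$ spanned by the blocks of the arms that are sometimes optimal. Our hard instances for the first case of Theorem~\ref{thm:margin} satisfy that condition. Hence the rate $T^{(1-\beta)/2}/\eps^{1+\beta}$ of \cite{han} is optimal in both $T$ and $\eps$, up to logarithms. This includes $\beta=0$, where the upper bound also follows from \cite{clrs}.

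The hard context distributions in Theorem~\ref{thm:margin} depend on $T$. The next result shows that polynomial regret also arises for fixed, regular distributions. Its model is the two-armed bandit with intercepts of \cite{gz}, without the assumption that both arms are optimal for many users.

\begin{theorem}\label{thm:two}
Let $K=2$ and $Y=(1,Z)/\sqrt2$, where $Z$ has a bounded density on $B^m$. Consider all $\theta$ in the unit ball with $\|\theta_1-\theta_2\|\ge1/4$.
\begin{enumerate}
\item[(a)] For every such density, the minimax $\eps$-LDP regret is $\Omega(\eps^{-2}N^{1/3})$.
\item[(b)] If $Z$ is uniform on $B^m$, it is $\tilde\Theta\big(\eps^{-2}N^{(m+3)/(3m+5)}\big)$.
\end{enumerate}
\end{theorem}

All these instances are explorable and satisfy the margin condition with $\beta=1$. Part (b) shows that $1/3$ is the best exponent in (a) that is valid in all dimensions. The hard case is an arm that is optimal for a small fraction $p$ of users. Exploiting it yields information proportional to $p$ without privacy, but to $p^2$ with privacy.

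Such arms are common enough to determine the average regret.

\begin{theorem}\label{thm:bayes}
Let $K\ge3$ and $m\ge2$. Let $Y$ be uniform on $B^m$, and let $\theta_1,\dots,\theta_K$ be independent and uniform on $K^{-1/2}B^m$. Put $j=\min\{K-2,m-1\}$. The optimal Bayes regret under $\eps$-LDP is
\[
\tilde\Theta\Big(\eps^{-2}N^{(2j+1-m)_+/(3j+1)}\Big).
\]
\end{theorem}

Thus the private Bayes regret is polylogarithmic exactly when $m\ge2K-3$. For $K>m$ its exponent is $(m-1)/(3m-2)$, which lies in $[1/4,1/3)$. Without privacy and with the linear link, the Bayes regret is polylogarithmic for all $K$ and $m$ (Appendix~\ref{app:np}).

\section{Conclusion}

One modulus determines the regret of locally private generalized linear bandits at every instance. It confirms the fast rates of \cite{han} under diversity and shows that privacy can cost a power of $T$ otherwise, even on average over random arms. Our bounds are not sharp in $d$, $\zeta$ or the logarithms, and the bounds of \cite{han} have fewer logarithms where they apply. The best ratio between achievable regret and $\M_\eps$ remains open, as does the range $\eps>1$.

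\appendix

\section{Basic Properties of the Modulus}

Define the convex function $\tilde J(v)=\E\max_a\{|(x_a-x_*)^Tv|-\Delta_a\}$. We often use the inequality $\frac{a_1+a_2}{b_1+b_2}\ge\min\{\frac{a_1}{b_1},\frac{a_2}{b_2}\}$.

\begin{lemma}\label{lem:basic}
For every $v$ and every policy $\pi$, we have $J(v)\le\tilde J(v)\le2J(v)$ and
\[
\eps^2\V_\eps(v)\le\min\Big\{\frac{J(v)}{1/N+\|v\|_{\pi^*}^2},\ \frac{2+\|v\|}{\|v\|_\pi^2},\ \sqrt N\Big\}.
\]
\end{lemma}

\begin{proof}
Let $h_\pm=\max_a\{\pm(x_a-x_*)^Tv-\Delta_a\}\ge0$. Then $J=\frac12\E(h_++h_-)$ and $\tilde J=\E\max\{h_+,h_-\}$, which gives the first claim. The first two bounds on $\V_\eps$ follow from $\Delta(\pi^*)=0$, $\Delta(\pi)\le2$ and $J(v)\le\|v\|$.

For the third, let $a(X)$ attain the maximum in $\tilde J$. Let $\pi$ pull whichever of $a(X)$ and $a^*$ has the larger $|x^Tv|$. Then $\Delta(\pi)+\tilde J(v)\le\E|(x_{a(X)}-x_*)^Tv|\le2\|v\|_\pi$. Finally, $2u/(1/N+u^2)\le\sqrt N$.
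\end{proof}

The value $\V_\eps(v)$ is unchanged if $v$ is projected onto the smallest subspace that contains all the features almost surely. On that subspace $\|\cdot\|_{\pi_u}$ is a norm. So at a fixed instance, directions in it with $\|v\|\ge c$ contribute to $\M_\eps$ an amount bounded in $T$.

\section{Proof of Results in Section~\ref{sec:reg}}

\subsection{Proof of Theorem~\ref{thm:upper}}

Set
\begin{equation}\label{eq:lam}
\ell=\sqrt{2\log(1000KdT)},\qquad \eps_0=\frac{\bar\eps}{24\ell},\qquad \Lambda=64(\eps/\eps_0)^2.
\end{equation}
From the definition of the modulus, $64\M_{\eps_0}\le\Lambda\M_\eps$. For the current $(\hat\theta,A,R)$, let $\pi^{(n)}$ be the policy of a trial of length $n$. Write $\omega(\pi)=\E_\pi\omega(x_a)$.

Given the past, the messages in a trial are i.i.d.\ with mean $(g,H)$, where
\[
g=\E\Big[\frac z{\|z\|}\big(\mu(x_a^T\theta)-\mu(x_a^T\hat\theta)\big)\Big],\qquad H=\E\frac{zz^T}{\|z\|},\qquad \tr H=\omega(\pi^{(n)}).
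\]
Apply the sub-gaussian tail bound to $u^T(\hat g-g)$ and $u^T(\hat H-H)u$, for $u$ in a $\frac14$-net of the unit sphere of size at most $9^d$. With probability at least $1-T^{-3}$, both $\|\hat g-g\|$ and $\|\hat H-H\|$ are at most $C_0\sqrt{(d+\log T)/n}/\eps$. By \eqref{eq:par} and a union bound, with probability at least $1-T^{-2}$ every completed trial satisfies
\begin{equation}\label{eq:good}
\eta_n\|\hat g-g\|\le\tau,\qquad \eta_nH\preceq B\preceq\eta_nH+2\tau I_d .
\end{equation}
The complement contributes at most $2/T$ to the regret. From now on we assume \eqref{eq:good}. The next four lemmas concern the state $(\hat\theta,A,R,n)$ at any moment between trials. Note that $n\le4T$.

\begin{lemma}\label{lem:width}
$\eta_k\,\omega(\pi^{(k)})\le1$ for $k=1,4,16,\dots,n$.
\end{lemma}

\begin{proof}
For $k=1$, use $\omega\le1$ and $\bar\eps\le1$. For $k>1$, the trial of length $k/4$ was run with the same $(\hat\theta,A,R)$ and caused no update. Thus $\eta_{k/4}\,\omega(\pi^{(k/4)})\le\tr B<1/2$. If $a$ and $a'$ maximize $s\omega(x_b)-\lD_b$ and $s'\omega(x_b)-\lD_b$ respectively, then $(s-s')(\omega(x_a)-\omega(x_{a'}))\ge0$. Hence $\omega(\pi^{(k)})\le\omega(\pi^{(k/4)})$. Finally, $\eta_k=2\eta_{k/4}$.
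\end{proof}

\begin{lemma}\label{lem:conf}
Fewer than $S$ updates have occurred, and $\|\theta-\hat\theta\|_A\le2$.
\end{lemma}

\begin{proof}
Consider an update from $(\hat\theta,A)$ to $(\hat\theta',A')$. Put $\eta=\eta_n$ and $e=A^{1/2}(\theta-\hat\theta)$. The mean value theorem gives $g=Ge$ for a symmetric $G$ with $\zeta H\preceq G\preceq H$. By Lemma~\ref{lem:width}, $\eta G\preceq I_d$. We have
\[
A^{1/2}(\theta-\tilde\theta)=(I_d-\eta G)e-\eta(\hat g-g),\qquad I_d+\zeta B\preceq(1+2\tau)(I_d+\eta G).
\]
Now $(1-u)^2(1+u)\le1$ on $[0,1]$, and the projection does not increase the distance to $\theta$. Therefore
\[
\|\theta-\hat\theta'\|_{A'}\le(1+\tau)\big(\|\theta-\hat\theta\|_A+2\tau\big).
\]
After $k\le S$ updates the error is at most $\exp(1/4)\,(1+\frac12)\le2$.

Since $\|z\|\ge\|x_a\|/\|A\|^{1/2}$, the matrix $A^{1/2}HA^{1/2}=\E[x_ax_a^T/\|z\|]$ has norm at most $\|A\|^{1/2}$. By \eqref{eq:good}, $\|A'\|\le(1+2\tau)\|A\|+\eta\|A\|^{1/2}$, so $\|A'\|^{1/2}\le(1+\tau)\|A\|^{1/2}+\eta/2$. A completed trial has $\eta\le\sqrt T/S$. Hence $\|A\|\le4T$ after $k\le S$ updates.

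On the other hand, each update multiplies $\det A$ by $\det(I_d+\zeta B)\ge1+\zeta/2\ge\exp(\zeta/3)$. Thus $k\le3d\log(4T)/\zeta<S$, and the $S$-th update never occurs.
\end{proof}

Put $y_a=\omega(x_a-x_*)$. Lemma~\ref{lem:conf} gives $|x^T(\theta-\hat\theta)|\le2\omega(x)$ for all $x$, so
\begin{equation}\label{eq:gaps}
(\Delta_a-4y_a)_+\le\lD_a\le\Delta_a\le\uD_a\le\Delta_a+4y_a+\max_b(4y_b-\Delta_b).
\end{equation}
It follows that
\begin{equation}\label{eq:U}
\Delta_a\le2\lD_a+U(X),\qquad 0\le U(X)\le2\max_b(12y_b-\Delta_b).
\end{equation}

\begin{lemma}[No cheap policy is informative]\label{lem:cheap}
Every policy $\pi$ satisfies $\bar\eps^2\omega(\pi)^2\le4/n+16\Delta(\pi)/R$.
\end{lemma}

\begin{proof}
If $\Delta(\pi)>R$, the claim follows from $\bar\eps\,\omega(\pi)\le1$. Otherwise let $k$ be the largest power of $4$ with $k\le n$ and $k\Delta(\pi)\le R$. The definition of $\pi^{(k)}$ and $0\le\lD_a\le\Delta_a$ give $s_k\omega(\pi)-\Delta(\pi)\le s_k\omega(\pi^{(k)})$. Multiply by $k/R$ and use Lemma~\ref{lem:width} to get $\eta_k\omega(\pi)\le2$. So $\bar\eps^2\omega(\pi)^2\le4/k$. Either $k=n$ or $4k\Delta(\pi)>R$, and the claim follows in both cases.
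\end{proof}

\begin{lemma}[Ambiguity yields a hard pair]\label{lem:pair}
$\min\{R,\ nU/20\}\le32\,\M_{\eps_0}$.
\end{lemma}

\begin{proof}
We may assume $U>0$. Let $\xi$ be uniform on $\{-1,1\}^d$ and $v=24A^{-1/2}\xi$. Then $\|v\|\le24\sqrt d$.

For each $X$, let $b$ attain the maximum in \eqref{eq:U}, and let $E_X$ be the event $|(x_b-x_*)^Tv|\ge12y_b$. Since $\E(u^T\xi)^4\le3\|u\|^4$, the Paley--Zygmund inequality gives $\Pp_\xi(E_X)\ge3/16$. The random variable $D=\E_X[U(X)\one_{E_X}]$ therefore lies in $[0,U]$ and has mean at least $3U/16$. So $D\ge U/8$ with probability at least $1/16$. By \eqref{eq:U}, $\tilde J(v)\ge D/2$. Thus $J(v)\ge U/32$ with probability at least $1/16$.

By Hoeffding's inequality, $D'=\E_X\max_a(|x_a^Tv|-24\ell\,\omega(x_a))_+$ has mean at most $48\sqrt d\,K\exp(-\ell^2/2)\le0.048/T$. So $D'>T^{-1/2}$ with probability less than $1/16$. Hence there is a single $v$ with
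\[
J(v)\ge U/32,\qquad \|v\|_\pi\le24\ell\,\omega(\pi)+T^{-1/2}\quad\text{for all }\pi .
\]
For this $v$, Lemma~\ref{lem:cheap} and $n\le4T$ give
\[
\frac1T+\eps_0^2\|v\|_\pi^2\le\frac3T+2\bar\eps^2\omega(\pi)^2\le\frac{20}n+\frac{32\Delta(\pi)}R .
\]
Therefore $\V_{\eps_0}(v)\ge\min\{R/32,\ nJ(v)/20\}$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $\lD_{a^*}=0$, the arm $a$ pulled in a trial of length $n$ satisfies $\lD_a\le s_n\omega(x_a)$ and $\omega(x_*)\le\omega(x_a)$. By \eqref{eq:U} and Lemma~\ref{lem:width}, the trial costs at most
\[
n\Delta(\pi^{(n)})\le2ns_n\omega(\pi^{(n)})+nU\le2R+nU .
\]
Call a maximal sequence of trials with the same $(\hat\theta,A,R)$ a \emph{run}. A run has at most $2+\log_4T$ trials. At most $S$ runs end in an update or at the horizon.

(a) Here $R>32\M_{\eps_0}$, so Lemma~\ref{lem:pair} gives $nU\le20R$. The total cost is at most $22RS(2+\log_4T)$.

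(b) Every trial that is run has $nU\le20R$. By Lemma~\ref{lem:pair}, the budget is doubled only when $R\le32\M_{\eps_0}$. So it never exceeds $\bar R=\max\{1/T,64\M_{\eps_0}\}$. The budgets of the runs that end in a doubling sum to at most $\bar R$. The total cost is at most $22\bar R(S+1)(2+\log_4T)$.

(c) By \eqref{eq:gaps}, the pulled arm has $\Delta_a\le(s_n+8)\omega(x_a)$. A trial in which $n'\le n$ rounds are played thus costs at most $R+8\sqrt{n'}/\bar\eps$. Sum over the at most $S(2+\log_4T)$ trials and apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} and Proposition~\ref{prop:adapt}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Include the server's randomness in the transcript. Put $\iota_t=1/T+\eps^2\|v\|_{\pi_t}^2$, and let $t_*\le T$ be the first $t$ with $\iota_1+\dots+\iota_t\ge1/24$. The event $\{t<t_*\}$ is determined before message $t$ is sent. Consider the transcript with all messages from round $t_*$ on erased. It determines $\pi_1,\dots,\pi_{t_*}$.

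Given the past, the laws of $(X_t,a_t,r_t)$ under $\theta^+$ and $\theta^-$ are at total variation distance
\[
\tfrac12\E_{\pi_t}|\mu(x_a^T\theta^+)-\mu(x_a^T\theta^-)|\le\|v\|_{\pi_t}.
\]
By Lemma~\ref{lem:kl} and the chain rule, the two laws of the erased transcript have KL divergence at most $12\,\E\sum_{t<t_*}\iota_t\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

The mean gaps of a policy $\pi$ under $\theta+v$ and $\theta-v$ sum to
\[
F(\theta+v)+F(\theta-v)-2\E_\pi x_a^T\theta=2(\Delta(\pi)+J(v)).
\]
Let $L_\pm$ be the sum of the per-round regrets of $\pi_1,\dots,\pi_{t_*}$ under $\theta^\pm$. On every transcript,
\[
L_++L_-\ge\frac{2\zeta}{\varrho}\,\V_\eps(v)\sum_{t\le t_*}\iota_t\ge\frac{\zeta\V_\eps(v)}{12\varrho}.
\]
Integrate this against the minimum of the two laws, which has mass at least $1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adapt}]
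Under $P$ the context is always $(e_1,e_2)$. Under $P'$ it is replaced by $(e_2,-e_2)$ with probability $p=c_1N^{-1/2}$. Let $\theta=(\frac12,0)$ and $\theta^\pm=(\frac12,\pm\delta)$, where $\delta=c_1N^{-1/18}$ and $c_1\le1/4$. For each of these parameters, the common context contributes nothing to $\tilde J(v)$ when $\|v\|\le1/8$. Also $\|v\|_{\pi_u}\ge c\|v\|$. Lemma~\ref{lem:basic} gives
\[
\eps^2\M_\eps(P,\theta)\le C,\qquad \eps^2\M_\eps(P',\theta^\pm)\le C+C\sup_{u>0}\min\{\sqrt N u,u^{-2}\}\le CN^{1/3}.
\]
If $\eps^2\Reg(T;P,\theta)\ge N^{1/9}$, we are done. Otherwise let $q_t$ be the probability that $\pi_t$ pulls arm $2$ at the common context. Under $(P,\theta)$ we have $\eps^2\E\sum_tq_t\le2N^{1/9}/\zeta$.

The one-round laws under $(P,\theta)$ and $(P',\theta^\pm)$ are within $p+\delta q_t$ in total variation. So the KL divergence between the transcripts is at most $24c_1^2(1+2/\zeta)$, which is at most $1/8$ for small $c_1$. The transcripts under $(P',\theta^+)$ and $(P',\theta^-)$ are then within $1/2$ in total variation. The regrets of any policy on these two instances sum to at least $2\zeta p\delta$ per round. Their total regrets therefore sum to at least $\zeta Tp\delta=\zeta c_1^2\eps^{-2}N^{1/9}N^{1/3}$.
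\end{proof}

\subsection{Proof of Theorem~\ref{thm:iff}}

Suppose (i) and (ii) hold. By the remark after Lemma~\ref{lem:basic}, it suffices to treat $\|v\|\le c/2$. Write $v=v'+v''$ with $v'\in W$ and $v''\perp W$. By (ii), $\tilde J(2v'')=0$. By convexity and (i), $\tilde J(v)\le\frac12\tilde J(2v')\le2C\|v'\|^2$. Also $\|v\|_{\pi^*}=\|v'\|_{\pi^*}$, which is a norm on $W$. The first bound on $\V_\eps$ in Lemma~\ref{lem:basic} is thus bounded in $T$.

Conversely, suppose $\eps^2\M_\eps<L$ for all $T$. For every $\|v\|\le24\sqrt d$ and every $T$, some policy satisfies
\begin{equation}\label{eq:L}
\Delta(\pi)+J(v)\le L(1/N+\|v\|_\pi^2).
\end{equation}
Letting $T\to\infty$ gives $J(v)\le L\|v\|^2$. The left side of (i) is at most $\sum_{i\le d}\tilde J(t\sqrt d\,e_i)\le2Ld^2t^2$ for $t\le1$, and at most $2t^2$ for $t\ge1$. So (i) holds with some constant $C$.

By (i), $t\,\E_\pi\|x_a-x_*\|\le\Delta(\pi)+Ct^2$ for all $t>0$ and all $\pi$. Hence $(\E_\pi\|x_a-x_*\|)^2\le4C\Delta(\pi)$. For $v\perp W$ this gives $\|v\|_\pi^2\le4C\|v\|^2\Delta(\pi)$. If moreover $\|v\|\le c=\min\{1,(4CL)^{-1/2}\}$, then \eqref{eq:L} gives $J(v)\le L/N$ for every $T$. So $\tilde J(v)=0$, that is, $|x_a^Tv|\le\Delta_a$ for all $a$ almost surely. Taking a countable dense set of such $v$ gives (ii). \qed

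\subsection{Proof of Theorem~\ref{thm:margin}}

\emph{Upper bounds.} By Theorem~\ref{thm:upper}(a), it suffices to bound $\M_\eps$ uniformly on each class. Let $\delta=\|v\|$. The margin condition gives $\tilde J(v)\le\gamma(2\delta)^{1+\beta}$. The third case is contained in Lemma~\ref{lem:basic}. In the second case the lemma also gives
\[
\eps^2\V_\eps(v)\le C\min\{N\delta^{1+\beta},\delta^{-2}\}\le CN^{2/(3+\beta)}.
\]
In the first case, this shows $\eps^2\V_\eps(v)\le C$ for $\delta\ge\lambda/2$. For $\delta<\lambda/2$, arms with $\Delta_a>\lambda$ do not contribute to $\tilde J(v)$. So neither $\tilde J(v)$ nor $\|v\|_{\pi^*}$ changes when $v$ is projected onto $W$. If the projection has norm $u$, then
\[
\eps^2\V_\eps(v)\le\frac{\gamma(2u)^{1+\beta}}{1/N+\lambda^2u^2}\le CN^{(1-\beta)_+/2}.
\]

\emph{Lower bounds.} We apply Theorem~\ref{thm:lower} with $K=2$, $\theta_1=0$ and $v=(0,w)$. In each case $\varrho=1$.

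For the first two cases, take $Y=(1,Z)/\sqrt2$, $\theta_2=(0,\frac12)$ and $w=(\frac\delta2,0)$, with $\delta\le1/4$ chosen below. Let $Z=0$ with probability $\delta^\beta/2$. Otherwise let $Z$ be uniform on $\{\pm1,\pm\frac12\}$ in the first case and on $\{-1,-\frac12\}$ in the second. Under $\theta\pm v$, the gap is $\delta/\sqrt8$ at $Z=0$ and at least $1/12$ elsewhere, so Assumption~\ref{as:m} holds. Two linearly independent covariates have probability at least $1/8$ each, which gives Assumption~\ref{as:e}. In the first case each arm is optimal at two such covariates, which gives Assumption~\ref{as:d}.

We have $J(v)\ge c\delta^{1+\beta}$ and $\|v\|_\pi\le q\delta$, where $q$ is the probability that $\pi$ pulls arm $2$. In the first case, $\eps^2\V_\eps(v)\ge c\delta^{1+\beta}/(1/N+\delta^2)$. Take $\delta=\frac14N^{-1/2}$ if $\beta\le1$, and $\delta=\frac14$ otherwise.

In the second case, pulling arm $2$ at $Z\ne0$ has gap at least $1/6$ under $\theta$. So $q^2\le2\delta^{2\beta}+12\Delta(\pi)$, and
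\[
\eps^2\V_\eps(v)\ge c\min\{N\delta^{1+\beta},\ \delta^{-1-\beta},\ \delta^{-2}\}.
\]
Take $\delta=\frac14N^{-1/(2+2\beta)}$ if $\beta\le1$, and $\delta=\frac14N^{-1/(3+\beta)}$ otherwise.

In the third case, let $Y=e_2$ with probability $p=N^{-1/2}$ and $Y=e_1$ otherwise. Take $\theta_2=e_1/2$ and $w=e_2/2$. The gap between the arms under $\theta\pm v$ is always $1/2$. Since $J(v)=p/4$ and $\|v\|_\pi\le p/2$, we get $\eps^2\V_\eps(v)\ge\sqrt N/5$. \qed

\section{Proof of Results in Section~\ref{sec:multireg}}

For an arm $a$, define its advantage and the associated probabilities by
\[
\phi_a(Y)=Y^T\theta_a-\max_{b\ne a}Y^T\theta_b,\qquad p_a(u)=\Pp(\phi_a\ge-u),\qquad p_a=p_a(0).
\]
The function $\phi_a$ is concave. Let $\sigma_a$ be its maximum on the support of $Y$.

\subsection{Reduction to One Arm}

\begin{lemma}\label{lem:one}
Suppose $\Pp(-u\le\phi_a<0)\le\gamma u$ for all $u>0$. Let $v$ equal $w$ in block $a$ and $0$ elsewhere, with $\|w\|\le\delta$. Then $J(v)=\frac12\E(|Y^Tw|-|\phi_a|)_+$ and
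\[
\eps^2\V_\eps(v)\ge\min\Big\{\frac{J(v)}{1/N+2p_a^2\delta^2},\ \frac1{8\gamma\delta^2}\Big\}.
\]
\end{lemma}

\begin{proof}
The formula follows from $\frac12(\phi+y)_++\frac12(\phi-y)_+-\phi_+=\frac12(|y|-|\phi|)_+$. Suppose $\pi$ pulls $a$ with prob $q>p_a$. It then incurs a gap above $(q-p_a)/(2\gamma)$ with probability at least $(q-p_a)/2$. So for every $\pi$ we have $(q-p_a)_+^2\le4\gamma\Delta(\pi)$, and $\|v\|_\pi^2\le q^2\delta^2\le2p_a^2\delta^2+8\gamma\delta^2\Delta(\pi)$.
\end{proof}

In the next two lemmas $Y$ is uniform on an $m$-dimensional convex body that spans the covariate space linearly. This covers Theorems~\ref{thm:two}(b) and~\ref{thm:bayes}.

\begin{lemma}\label{lem:convex}
Suppose $\sigma_a>0$. Let $f$ be a seminorm, and let $\bar f$ be its maximum on the part of the body where $\phi_a\ge0$. Then:
\begin{enumerate}
\item[(a)] $\Pp(|\phi_a|\le u)\le Cp_au/\sigma_a$ for $0\le u\le4\sigma_a$;
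\item[(b)] $f(Y)\le\bar f\,(1+2|\phi_a(Y)|/\sigma_a)$ on the body;
\item[(c)] $\Pp(\phi_a>0,\ f\ge\bar f/2)\ge4^{-m}p_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Omega_u$ be the part of the body where $\phi_a\ge-u$, and let $y_0$ maximize $\phi_a$. For $-\sigma_a<u'<u$, concavity shows that the homothety with center $y_0$ and ratio $(\sigma_a+u')/(\sigma_a+u)$ maps $\Omega_u$ into $\Omega_{u'}$. So for $u\ge0$,
\[
p_a(u)\le(1+u/\sigma_a)^mp_a,\qquad \Pp(\phi_a>u)\ge(1-u/\sigma_a)_+^m\,p_a .
\]
This gives (a). A point with $\phi_a=-u<0$ equals $(1+u/\sigma_a)y'-(u/\sigma_a)y_0$ for some $y'\in\Omega_0$, which gives (b). If $y_1$ attains $\bar f$, then $f\ge\bar f/2$ on $\frac34y_1+\frac14\Omega_0\subset\Omega_0$. Since $\Pp(\phi_a=0)=0$ by (a), this gives (c).
\end{proof}

\begin{lemma}\label{lem:dec}
Let $J_a(w)=\E(|Y^Tw|-|\phi_a|/2)_+$. Given $v=(v_1,\dots,v_K)$ with $\|v\|\le24\sqrt d$, let $a$ maximize $J_a(v_a)$, and put $\delta=\|v_a\|$. Then
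\begin{equation}\label{eq:big}
\eps^2\V_\eps(v)\le C\min\{NJ_a(v_a),\delta^{-2}\}\le C\min\{N\delta\,p_a(2\delta),\ \delta^{-2}\}.
\end{equation}
If $\sigma_a>0$ and $\delta\le\sigma_a/8$, then also
\begin{equation}\label{eq:small}
\eps^2\V_\eps(v)\le C\min\Big\{\frac1{p_a\sigma_a},\ \sqrt{\frac{Np_a}{\sigma_a}}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
For $b\ne a^*$ we have $\Delta_b=|\phi_b|\ge|\phi_{a^*}|$. So
\[
|Y^T(v_b-v_{a^*})|-\Delta_b\le\big(|Y^Tv_b|-|\phi_b|/2\big)+\big(|Y^Tv_{a^*}|-|\phi_{a^*}|/2\big).
\]
Hence $J(v)\le KJ_a(v_a)$. The policy that always pulls $a$ has $\|v\|_\pi\ge c\delta$, and Lemma~\ref{lem:basic} gives \eqref{eq:big}.

For \eqref{eq:small}, apply Lemma~\ref{lem:convex} to $f(Y)=|Y^Tv_a|$, for which $\bar f\le\delta\le\sigma_a/8$. By (b), $f\le\bar f+|\phi_a|/4$. By (a), $J_a(v_a)\le\bar f\,\Pp(|\phi_a|\le4\bar f)\le Cp_a\bar f^2/\sigma_a$. By (c), $\|v\|_{\pi^*}\ge cp_a\bar f$. Therefore
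\[
\eps^2\V_\eps(v)\le C\min\{1/(p_a\sigma_a),\ Np_a\delta^2/\sigma_a,\ \delta^{-2}\}.
\]
Take the geometric mean of the last two terms.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}

\emph{Lower bounds.} Take $\theta_1=0$, $\theta_2=(-z_0,e_1)/4$ and $v=(0,w)$ with $w=(\delta,0)/4$, where $|z_0|\le3/2$ and $\delta\le1$. Both $\theta\pm v$ are in the class. The coordinate $Z_1$ has a bounded density, so Lemma~\ref{lem:one} applies to arm $2$ with
\[
p_2=\Pp(Z_1\ge z_0),\qquad J(v)\ge c\delta\,\Pp(|Z_1-z_0|\le\delta/2).
\]

For (a), let $\delta=N^{-1/6}$ and choose $z_*$ with $\Pp(Z_1\ge z_*)=\delta^2$. Cover $[z_*,1]$ by at most $3/\delta$ consecutive intervals of length $\delta$, starting at $z_*$. One of them has probability at least $\delta^3/3$. Let $z_0$ be its midpoint. Then $p_2\le\delta^2$ and $J(v)\ge c\delta^4$, so $\eps^2\V_\eps(v)\ge cN^{1/3}$. Theorem~\ref{thm:lower} gives (a).

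For (b), put $\kappa=(m+1)/2$. The density of $Z_1$ at $1-u$ is of order $u^{\kappa-1}$ for $0<u\le1$. Take
\[
\sigma=\tfrac12N^{-1/(3\kappa+1)},\qquad z_0=1-\sigma,\qquad \delta=\sigma^{(\kappa+1)/2}\le\sigma .
\]
Then $p_2\le C\sigma^\kappa$ and $J(v)\ge c\sigma^{\kappa-1}\delta^2=c\sigma^{2\kappa}$. So $\eps^2\V_\eps(v)\ge cN^{(\kappa+1)/(3\kappa+1)}$. This exponent equals $(m+3)/(3m+5)$.

\emph{Upper bound.} For either arm, $\phi_a=\alpha+g^TZ$ with $|\alpha|+\|g\|\ge1/6$. We have $\|g\|\le1$ and $\sigma_a=\alpha+\|g\|\le2$. A cap of $B^m$ of height $u\le2$ has probability of order $u^\kappa$. Hence $p_a\ge c\sigma_a^\kappa$ when $\sigma_a>0$. We also have
\begin{equation}\label{eq:cap}
p_a(u)\le C\big((\sigma_a)_++u\big)^\kappa\qquad(u\ge0).
\end{equation}
Indeed, this is trivial if $\sigma_a+u<0$ or $(\sigma_a)_++u\ge1/20$. Otherwise $|\sigma_a|\le1/20$, which forces $\|g\|\ge1/20$, and the event is a cap of height $(\sigma_a+u)/\|g\|$.

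Apply Lemma~\ref{lem:dec}. If $\delta>(\sigma_a)_+/8$, then \eqref{eq:big} is at most $C\min\{N\delta^{1+\kappa},\delta^{-2}\}\le CN^{2/(3+\kappa)}$. If $0<\delta\le\sigma_a/8$, then \eqref{eq:small} is at most
\[
C\min\big\{\sigma_a^{-\kappa-1},\ (N\sigma_a^{\kappa-1})^{1/2}\big\}\le CN^{(\kappa+1)/(3\kappa+1)}.
\]
The second exponent is at least the first, because $(\kappa+1)(\kappa+3)-2(3\kappa+1)=(\kappa-1)^2$. Theorem~\ref{thm:upper}(a) completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:bayes}}

\emph{Upper bound.} By Theorem~\ref{thm:upper}(b), it suffices to bound the prior mean of $\M_\eps$. Let $\mathcal Q_a$ be the convex hull of the arms other than $a$. Let $\rho_a$ be the distance from $\theta_a$ to the boundary of $\mathcal Q_a$ in $\R^m$.

If $\theta_a\in\mathcal Q_a$, then $\phi_a(Y)\le-\rho_a\|Y\|$. So $J_a(w)=0$ for $\|w\|\le\rho_a/2$.

If $\theta_a\notin\mathcal Q_a$, then $\sigma_a=\rho_a$, and we claim that $p_a\ge c\rho_a^{\,j}$. The differences $\theta_a-\theta_b$ span a space $W$ of dimension at most $j+1$. It contains the unit vector $\nu$ pointing from the nearest point of $\mathcal Q_a$ to $\theta_a$, and $\phi_a(\nu)=\rho_a$. So $\phi_a>0$ at every point $t\nu+\xi+\xi'$ with
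\[
t\in[\tfrac14,\tfrac12],\qquad \xi\in W\cap\nu^\perp,\ \|\xi\|\le\rho_a/16,\qquad \xi'\perp W,\ \|\xi'\|\le\tfrac14 .
\]
These points have volume at least $c\rho_a^{\,j}$, which proves the claim.

In Lemma~\ref{lem:dec}, if $\delta\ge\rho_a/8$, use \eqref{eq:big} and a dyadic $t\in[8\delta,16\delta)$. If $\delta<\rho_a/8$, then either $\V_\eps(v)=0$, or \eqref{eq:small} applies and we take a dyadic $t\in[\rho_a,2\rho_a)$. The cases with $t>1$ contribute a constant. Since $j+1\ge2$, we obtain
\begin{equation}\label{eq:dy}
\eps^2\M_\eps\le C+C\sum_a\ \sum_{t=1,\frac12,\frac14,\dots}\one\{\rho_a\le t\}\min\Big\{t^{-j-1},\ \sqrt{Np_a(t)/t}\Big\}.
\end{equation}
We show that under the prior, for $t\le1$,
\begin{equation}\label{eq:prior}
\Pp(\rho_a\le t)\le Ct^{m-j},\qquad \E\big[p_a(t)\one\{\rho_a\le t\}\big]\le Ct^m\log^j(2/t).
\end{equation}

By Carath\'eodory's theorem, the boundary of $\mathcal Q_a$ is covered by the convex hulls of $j+1$ of the other arms. Each hull is covered by $Ct^{-j}$ balls of radius $t$. This gives the first bound.

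The second expectation is the probability, over $\theta$ and $Y$, that $\rho_a\le t$ and $\phi_a(Y)\ge-t$. On this event $\theta_a$ is within $t$ of a point $y$ in one of those hulls, and $Y^Ty\ge\max_{b\ne a}Y^T\theta_b-2t$. Label the arms of that hull $b_0,\dots,b_j$ so that $g_i=Y^T(\theta_{b_0}-\theta_{b_i})\ge0$. Then
\[
y=\theta_{b_0}+\sum_{i=1}^j\lambda_i(\theta_{b_i}-\theta_{b_0}),\qquad 0\le\lambda_i\le\min\{1,2t/|g_i|\}.
\]
Put a grid of mesh $t$ on the $\lambda_i$. For each labeling, this confines $\theta_a$ to at most $\prod_{i}(1+\min\{1/t,2/|g_i|\})$ balls of radius $Ct$, and these balls do not depend on $\theta_a$. Given $Y$ and $\theta_{b_0}$, the $g_i$ are independent, bounded by $2$, and have densities at most $C/\|Y\|$. So the expected number of balls is at most $C\log^j(2/t)\,\E\|Y\|^{-j}$. This is finite because $j<m$. A union bound over the labelings proves \eqref{eq:prior}.

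By \eqref{eq:prior} and the Cauchy--Schwarz inequality, the term of \eqref{eq:dy} indexed by $t$ has mean at most
\[
C\min\big\{t^{m-2j-1},\ \sqrt N\,t^{m-(j+1)/2}\log^{j/2}(2/t)\big\}.
\]
Let $t_0=N^{-1/(3j+1)}$. Use the first bound for the $O(\log 2N)$ values $t\ge t_0$. Use the second for $t<t_0$, where it decays geometrically. Since $\sqrt N\,t_0^{m-(j+1)/2}=t_0^{m-2j-1}$, the sum is $\tilde O(N^{(2j+1-m)_+/(3j+1)})$.

\emph{Lower bound.} Let $r=1/(2\sqrt K)$. Restrict the first $K-1$ arms to the following event of constant probability. Arms $1,\dots,j+1$ lie in sufficiently small fixed neighborhoods of the vertices of a regular simplex in $\R^j\times\{0\}$ with center $0$ and circumradius $r$. Any further arms lie in a small neighborhood of $-re_m$. Further arms exist only if $j=m-1$.

Let $o$ be the barycenter of $\theta_1,\dots,\theta_{j+1}$, and let $E$ be the span of their differences. Let $\nu$ be the normalized projection of $e_m$ onto $E^\perp$. For $\sigma$ at most a small constant, let $\mathcal S$ be the set of these configurations in which
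\[
\theta_K=o+y+z,\qquad y\in E,\ \|y\|\le c,\qquad z\in E^\perp,\ \|z-\sigma\nu\|\le\sigma/8 .
\]
Its prior probability is at least $c\sigma^{m-j}$. Let $v$ equal $\delta\nu$ in block $K$ and $0$ elsewhere, where $\delta=\sigma^{(j+1)/2}\le\sigma$.

Fix $\theta\in\mathcal S$. For $x\in E$ put $h(x)=\max_{i\le j+1}x^T(\theta_i-o-y)$. This function is positively homogeneous, with $c\|x\|\le h(x)\le C\|x\|$. Writing $Y=Y_E+Y_\perp$, we have
\[
\phi_K(Y)\le Y_\perp^Tz-h(Y_E).
\]
Equality holds when $Y^T\nu\ge1/4$ and $\|Y_E\|$ is below a small constant, since the arms near $-re_m$ then score less than $o+y$. The inequality gives $p_K\le\Pp(\|Y_E\|\le C\sigma)\le C\sigma^j$.

Suppose $\|Y_\perp\|\le1/2$ and $Y_\perp^T\nu\ge1/4$. Then $u=Y_\perp^Tz$ lies in $[\sigma/8,\sigma]$. The set $\{x\in E:u\le h(x)\le u+\delta/8\}$ has volume at least $c((u+\delta/8)^j-u^j)\ge c\sigma^{j-1}\delta$. For $Y_E$ in this set, $|\phi_K|\le\delta/8$, while $|Y^T\delta\nu|\ge\delta/4$. Hence $J(v)\ge c\sigma^{j-1}\delta^2=c\sigma^{2j}$.

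Arm $K$ is at distance at least $c$ from every other arm, so $\Pp(|\phi_K|\le u)\le Cu$ for all $u$. Lemma~\ref{lem:one} gives $\eps^2\V_\eps(v)\ge c\min\{N\sigma^{2j},\sigma^{-j-1}\}$.

The vector $v$ depends only on the first $K-1$ arms. So the maps $\theta\mapsto\theta\pm v$ preserve Lebesgue measure, and they send $\mathcal S$ into the support of the prior. The Bayes regret is therefore at least half the prior integral over $\mathcal S$ of $\Reg(T;P,\theta+v)+\Reg(T;P,\theta-v)$. By Theorem~\ref{thm:lower}, it is at least
\[
c\,\eps^{-2}\sigma^{m-j}\min\{N\sigma^{2j},\ \sigma^{-j-1}\}.
\]
Take $\sigma=cN^{-1/(3j+1)}$ if $2j+1>m$, and $\sigma=c$ otherwise. \qed

\section{Proof of the Non-private Bounds in Table~\ref{tab}}\label{app:np}

The first row follows from Theorem~\ref{thm:margin} with $\eps=1$. For the others, let $\mu(u)=u$ and use ridge regression, with $V_t=I_d+\sum_{i<t}x_{i,a_i}x_{i,a_i}^T$. By \cite[Theorem 2]{aps}, the confidence intervals of half-width $b\|x\|_{V_t^{-1}}$, for some $b=O(\sqrt{d\log(2T)})$, all hold with probability at least $1-1/T$. By \cite[Lemma 11]{aps}, $\sum_t\|x_{t,a_t}\|_{V_t^{-1}}^2\le2d\log(1+T)$.

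Among the arms whose upper endpoint is at least every lower endpoint, pull the one with the largest half-width, denoted $y$. When the intervals hold, $a^*$ is such an arm. So its half-width is at most $y$, and the pulled arm has gap at most $4y$. Let $\chi_t$ be the mean of $y^2$ given the past. Then $\E\sum_t\chi_t=\tilde O(1)$. For any $h>0$, contexts with $y\ge h$ contribute at most $4\chi_t/h$ to the regret of round $t$.

\emph{Rows 2 and 3.} Contexts with $y<h$ contribute at most $\gamma(4h)^{1+\beta}$. Taking $h=T^{-1/(2+\beta)}$ gives regret $\tilde O(T^{1/(2+\beta)})$.

\emph{Rows 4 and 5.} We claim that wrong pulls of an arm with $\sigma_a>0$ contribute at most $C\chi_t/\sigma_a$. It suffices to treat $y<\sigma_a$. The half-width of arm $a$ is a norm $f$ of $Y$. On a wrong pull, $|\phi_a|\le4y\le4\sigma_a$, so Lemma~\ref{lem:convex}(b) gives $y\le9\bar f$. By part (a), these pulls contribute at most
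\[
36\bar f\ \Pp\big(|\phi_a|\le\min\{36\bar f,4\sigma_a\}\big)\le Cp_a\bar f^2/\sigma_a .
\]
Part (c) gives $\chi_t\ge cp_a\bar f^2$, which proves the claim.

In row 4, use the claim for arms with $\sigma_a\ge h$. By \eqref{eq:cap}, any other arm contributes at most $4\chi_t/h+Ch^{1+\kappa}$. Taking $h=T^{-1/(2+\kappa)}$ gives regret $\tilde O(T^{2/(m+5)})$.

In row 5, an arm with $\theta_a\in\mathcal Q_a$ is pulled only if $\rho_a\|Y\|\le4y$. It contributes at most $16\E[y^2/\|Y\|]/\rho_a$. This is at most $C\chi_t/\rho_a$, because $y/\|Y\|$ depends only on the direction of $Y$. The claim covers the other arms, for which $\sigma_a=\rho_a$. So the regret is at most $\min\{2T,\ \tilde O(\sum_a1/\rho_a)\}$. By \eqref{eq:prior}, $\Pp(\rho_a\le t)\le Ct$, so the prior mean of this bound is polylogarithmic in $T$. \qed

\end{document}
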